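\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\norm}{\mathcal N}

\title{A Short Proof of Consistent Model Selection\\
by the Prequential Hyv\"arinen Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dawid and Musio argued that the prequential Hyv\"arinen score selects
consistently among normal linear models with improper priors. For unknown
variance their argument, which they did not claim to be rigorous, uses a
power series and computer-assisted moment calculations. We replace these
by one telescoping identity, obtained by expanding a square. The proof is
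complete and elementary, and it reduces the error term in the cost of an
unknown variance from $O_p\{(\log n)^{1/2}\}$ to $O_p(1)$.

\medskip\noindent
\textbf{Keywords:} consistency, Hyv\"arinen score, improper prior,
recursive residuals.
\end{abstract}

\section{Introduction}

An improper prior leaves a Bayes factor undetermined, but causes no such
trouble for the score of \citet{hyv}. \citet{dm}, henceforth DM, proposed
comparing models by cumulating this score over successive predictions. Their
principal result is that, for normal linear models, the comparison favours
the smallest true model at a logarithmic rate, whether or not the variance
is known. We give a short proof. The difficult case, that of unknown
variance, is reduced by an algebraic identity to a series of independent
terms.

\section{Bayesian Model Selection}
\label{sec:sel}

Let the data be $Y_i=\mu_i+\sigma\epsilon_i$ $(i=1,2,\ldots)$, with the
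$\epsilon_i$ independent $\norm(0,1)$. A \emph{model} $M$ of dimension
$p\ge0$ has non-random regressors $x_i\in\mathbb R^p$, and asserts that
$Y_i\sim\norm(x_i\T\theta,\tau^2)$ independently. Either $\tau$ is specified
and the prior is $d\theta$, or $\tau$ is unknown and the prior is
$d\theta\,d\tau/\tau$. We call $M$ \emph{true} if it contains the
distribution of the data. The models compared are finite in number, and need
not be nested.

Write $X^i$ for the matrix with rows $x_1\T,\ldots,x_i\T$, and
$Y^i=(Y_1,\ldots,Y_i)\T$. Fix $m$ so that, for every model, $X^m$ has rank
$p$ and $m\ge p+5$. \emph{A sum without limits always runs over
$m<i\le n$.} If $q_i$ is the predictive density of $Y_i$ given $Y^{i-1}$,
the prequential \citep{dawid} Hyv\"arinen score is
\begin{equation}
\label{eq:score}
\sum\left[2(\log q_i)''(Y_i)+\{(\log q_i)'(Y_i)\}^2\right],
\end{equation}
and the model with the smallest score is selected.\footnote{Any other
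treatment of the initial observations adds a random variable that does not
depend on $n$. Some delay in starting is needed for expectations to exist.}
We denote \eqref{eq:score} by $S_0^*$ when the variance is specified, and by
$S^*$ when it is unknown.

Define
\[
A_i:=\{(X^i)\T X^i\}^{-1},\qquad a_i:=x_i\T A_ix_i,\qquad L_n:=\sum a_i,
\]
with $a_i=0$ if $p=0$. DM suppose that the regressors resemble a random
sample, so that $a_i\approx p/i$. We assume only that each model satisfies
\begin{equation}
\label{eq:design}
L_n=p\log n+o(\log n).
\end{equation}
This holds if $ia_i\to p$, and we check below that it also holds for random
samples.

DM do not state a numbered theorem. The conclusion of their Sections~8
and~9 is that, for true models $M_1$, $M_2$ of dimensions $p_1$, $p_2$, and
for $S$ equal to either $S_0^*$ or $S^*$,
\begin{equation}
\label{eq:main}
S(M_2)-S(M_1)=\frac{(p_2-p_1)\log n}{\sigma^2}+o_p(\log n).
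\end{equation}
They pass from known to unknown variance through the assertion that, for a
true model,
\begin{equation}
\label{eq:dm}
S^*-S_0^*=\frac{2\log n}{\sigma^2}+O_p\{(\log n)^{1/2}\},
\end{equation}
with expectation $2(\log n)/\sigma^2+O(1)$. For known variance they also
find the expected score difference when $M_2$ is false. We shall prove all
of these statements.

Most of the work lies in \eqref{eq:dm}. DM expand each increment in powers
of the error of the variance estimate, and examine the variances and serial
covariances of the resulting terms one at a time, with the help of computer
algebra. They describe the analysis as indicative. We know of no later proof.
\citet{shao} establish consistency for general models whose scores separate
at a linear rate; for nested true models they refer to DM, and offer a
conjecture with heuristic support. \citet{jewson} do treat nested models,
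but for a different, non-prequential criterion that requires proper priors.

\section{Prequential Score}
\label{sec:preq}

We first recall the recursive residuals of \citet{bde}. Let $R_i$ be the
residual sum of squares from $Y^i$, on $\nu_i:=i-p$ degrees of freedom. For
$i>m$ put
\[
k_i^2:=1+x_i\T A_{i-1}x_i,\qquad
Z_i:=k_i^{-1}\{Y_i-x_i\T A_{i-1}(X^{i-1})\T Y^{i-1}\}.
\]
The coefficient vector of $Z_i$ has unit length and is orthogonal to the
columns of $X^i$, while its first $i-1$ entries form a vector in the column
space of $X^{i-1}$. It therefore extends an orthonormal basis of the
residual space at time $i-1$ to one at time $i$. Taking
$Z_{p+1},\ldots,Z_m$ to be any orthonormal residual coordinates at time $m$,
we have
\begin{equation}
\label{eq:rec}
R_i=\sum_{j=p+1}^iZ_j^2\quad(i\ge m),\qquad
Z_j\sim\norm(\delta_j,\sigma^2)\ \text{independently},
\end{equation}
where the means $\delta_j$ all vanish if the model has the correct mean
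structure.

The determinant formula for a rank-one update, applied in both directions to
$A_i^{-1}=A_{i-1}^{-1}+x_ix_i\T$, gives
\begin{equation}
\label{eq:det}
k_i^{-2}=\det A_i/\det A_{i-1}=1-a_i .
\end{equation}
In particular $0\le a_i<1$.

Integrating out the parameters gives a marginal density for $Y^i$
proportional to $\exp\{-R_i/(2\tau^2)\}$ when $\tau$ is specified, and to
$R_i^{-\nu_i/2}$ when it is not. As a function of $Y_i$ this is proportional
to $q_i$. Since $R_i=R_{i-1}+Z_i^2$ and $\partial Z_i/\partial Y_i=k_i^{-1}$,
differentiation yields
\begin{align}
S_0^*&=\sum(1-a_i)\left(\frac{Z_i^2}{\tau^4}-\frac2{\tau^2}\right),
\label{eq:s0}\\
S^*&=\sum(1-a_i)\,T_i,\qquad
T_i:=\frac{\nu_i(\nu_i+4)Z_i^2}{R_i^2}-\frac{2\nu_i}{R_i}.
\label{eq:s}
\end{align}
Dividing the data and $\tau$ by $\sigma$ multiplies both scores by
$\sigma^2$, so we may calculate with $\sigma=1$.

\begin{rem}
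\label{rem:design}
Suppose that $(X^n)\T X^n/n$ has a positive definite limit, as it does for
almost every random sample with a finite non-singular second moment matrix.
Then \eqref{eq:det} shows that $a_i\to0$ and
$-\sum\log(1-a_i)=p\log n+O(1)$, and \eqref{eq:design} follows. This use of
determinants is familiar from \citet{laiwei}.
\end{rem}

\section{Linear Model: Variance Known}
\label{sec:known}

Here the idea is that of DM's Section~8.3: the score is a residual sum of
squares plus a penalty. \citet{wei} analyses predictive least squares in the
same spirit.

\subsection{True Models}

Take a true model, with $\tau=\sigma=1$. Then $Z_{m+1},\ldots,Z_n$ are $n-m$
orthonormal coordinates of $(\epsilon_1,\ldots,\epsilon_n)$, so that
$Q_n:=\sum_{i=1}^n\epsilon_i^2-\sum Z_i^2$ has the $\chi^2_m$ distribution.
By \eqref{eq:s0},
\begin{equation}
\label{eq:known}
S_0^*=\Big\{\sum_{i=1}^n\epsilon_i^2-2(n-m)\Big\}
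+L_n-Q_n-\sum a_i(Z_i^2-1).
\end{equation}
The term in braces is common to all models. The last sum has mean $0$ and
variance $2\sum a_i^2\le2L_n$. Hence, for two true models and general
$\sigma$,
\begin{equation}
\label{eq:knowndiff}
S_0^*(M_2)-S_0^*(M_1)
=\frac{L_n(M_2)-L_n(M_1)}{\sigma^2}+O_p\{(\log n)^{1/2}\}.
\end{equation}
The remainder has mean $0$, and has bounded variance if $a_i=O(1/i)$ for
both models.

\subsection{False Models}

Keep $M_1$ true, but let $M_2$, to which $\tau$, $a_i$ and $\delta_i$ now
refer, be arbitrary. With $\sigma=1$, write $Z_i=\delta_i+e_i$. The $e_i$
are the recursive residuals of the noise, so \eqref{eq:known} applies to
$\sum(1-a_i)(e_i^2-2)$. The score of $M_2$ exceeds this by
\[
\sum(1-a_i)\left\{\frac{(\delta_i+e_i)^2}{\tau^4}-\frac2{\tau^2}
-e_i^2+2\right\}.
\]
The terms in braces are independent, with means
$\{\delta_i^2+(1-\tau^2)^2\}/\tau^4$ and variances
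$\{4\delta_i^2+2(1-\tau^4)^2\}/\tau^8$. So the variance of the sum is at
most a constant times its mean. For general $\sigma$ that mean is
\[
K_n:=\frac1{\tau^4}\sum(1-a_i)
\left\{\delta_i^2+\frac{(\sigma^2-\tau^2)^2}{\sigma^2}\right\},
\]
and we obtain, again with a remainder of mean $0$,
\begin{equation}
\label{eq:false}
S_0^*(M_2)-S_0^*(M_1)
=K_n+\frac{L_n(M_2)-L_n(M_1)}{\sigma^2}+O_p\{(K_n+\log n)^{1/2}\}.
\end{equation}

Taking expectations recovers DM's formula (54). Moreover, with probability
tending to $1$, $M_1$ is preferred if
$\liminf\sigma^2K_n/\log n>p_1-p_2$. This is so whenever $p_2>p_1$, and also
whenever $\tau\ne\sigma$, since $K_n$ then grows at least linearly. In the
same sense $M_2$ is preferred, even if false, when
$\limsup\sigma^2K_n/\log n<p_1-p_2$. These are the cases that DM distinguish
in terms of expected scores.

\section{Linear Model: Variance Unknown}
\label{sec:unknown}

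Take a true model, with $\sigma=1$. By \eqref{eq:s0} and \eqref{eq:s},
\begin{equation}
\label{eq:D}
S^*-S_0^*=\sum(1-a_i)D_i,\qquad D_i:=T_i-(Z_i^2-2).
\end{equation}
Introduce
\[
\phi_i:=\frac{\nu_i}{R_i},\qquad V_i:=\phi_iZ_i^2,\qquad
G_i:=\frac{(R_i-\nu_i)^2}{R_i}=R_i-2\nu_i+\frac{\nu_i^2}{R_i},
\]
so that $T_i=\phi_i(V_i-2)+4V_i/R_i$.

\subsection{A Telescoping Identity}

\begin{lem}
\label{lem:tel}
For $i>m$,
\[
D_i=G_{i-1}-G_i+\rho_i,\qquad\text{where}\quad
\rho_i:=\frac{4V_i}{R_i}-\frac{(1-V_i)^2}{R_{i-1}}.
\]
\end{lem}

\begin{proof}
Since $R_{i-1}=R_i-Z_i^2$ and $\nu_{i-1}=\nu_i-1$, we have
$1-V_i=\phi_iR_{i-1}-\nu_{i-1}$. Squaring,
\[
\frac{(1-V_i)^2}{R_{i-1}}-\frac{\nu_{i-1}^2}{R_{i-1}}
=\phi_i^2R_{i-1}-2\phi_i\nu_{i-1}
=-\frac{\nu_i^2}{R_i}-\phi_i(V_i-2).
\]
Thus $T_i=\nu_{i-1}^2/R_{i-1}-\nu_i^2/R_i+\rho_i$. Now subtract $Z_i^2-2$,
which is the increment of $R_i-2\nu_i$.
\end{proof}

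\subsection{Consistent Model Selection}

\begin{theorem}
\label{thm:main}
For a true model satisfying \eqref{eq:design}, the sequence
$\sigma^2(S^*-S_0^*)-2\log n$ is bounded in probability and has bounded
expectation. For any two such models, \eqref{eq:main} holds both for known
and for unknown variance.
\end{theorem}

\begin{proof}
Let $\sigma=1$. By \eqref{eq:D} and Lemma~\ref{lem:tel},
\begin{equation}
\label{eq:sum}
S^*-S_0^*=G_m-G_n+\sum\rho_i-\sum a_iD_i .
\end{equation}
The $Z_i$ are independent $\norm(0,1)$. So, almost surely,
$Z_i^2=O(\log i)$ by the Borel--Cantelli lemma, and $R_i/i=1+O(i^{-1/3})$ by
the law of the iterated logarithm. Hence $\phi_i=1+O(i^{-1/3})$ and
$V_i=Z_i^2+O(i^{-1/3}\log i)$. Substituting in the definitions of $D_i$ and
$\rho_i$, and absorbing logarithms, we have almost surely
\begin{equation}
\label{eq:est}
D_i=O(i^{-1/4}),\qquad
\rho_i=\frac{\xi_i}{i}+O(i^{-5/4}),\qquad
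\xi_i:=4Z_i^2-(1-Z_i^2)^2 .
\end{equation}

The $\xi_i$ are independent and identically distributed, with mean $4-2=2$
and finite variance. By Kolmogorov's theorem, a series of independent
centred variables with summable variances converges almost surely. Applied
to $\sum(\xi_i-2)/i$, this shows that $\sum\rho_i-2\log n$ converges almost
surely. So does $\sum a_iD_i$, because grouping the indices
$2^r\le i<2^{r+1}$ bounds $\sum a_ii^{-1/4}$ by a constant times
$\sum_{r\ge0}(r+1)2^{-r/4}$, in view of \eqref{eq:design}. Finally
$G_n=O_p(1)$, since $\E(R_n-\nu_n)^2=2\nu_n$ and $R_n/\nu_n\to1$. Thus
\eqref{eq:sum} equals $2\log n+O_p(1)$. Together with \eqref{eq:knowndiff}
and \eqref{eq:design}, this proves \eqref{eq:main} in both cases.

For the expectation, symmetry in \eqref{eq:rec} gives
$\E(Z_i^2\mid R_i)=R_i/\nu_i$, so that $\E(T_i\mid R_i)=(4-\nu_i)/R_i$. As
$\E(1/R_i)=1/(\nu_i-2)$, we get $\E(D_i)=2/(\nu_i-2)$. Since
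$\sum a_ii^{-1/4}$ is bounded,
\[
\E(S^*-S_0^*)=2\sum\frac{1-a_i}{\nu_i-2}=2\log n+O(1).\qedhere
\]
\end{proof}

In particular, among finitely many true models, one of least dimension is
selected with probability tending to $1$. All the statements listed in
Section~\ref{sec:sel} are now proved. The proof also identifies the error in
\eqref{eq:dm}: for $\sigma=1$ it is an almost surely convergent sequence
minus $G_n$, and $G_n$ tends in distribution to $2\chi_1^2$ by the central
limit theorem.

\subsection{Arbitrary Designs}

This subsection is not needed for Theorem~\ref{thm:main}. We include it
because DM, although they require $a_i\approx p/i$ for \eqref{eq:main}, cite
only $a_i\to0$ when deriving \eqref{eq:dm}. We show that, with no growth
condition on $L_n$ at all, a true model has
\begin{equation}
\label{eq:any}
\sigma^2(S^*-S_0^*)=2\sum\frac{1-a_i}{i}+O_p\{(\log n)^{1/2}\}.
\end{equation}
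If $a_i\to0$ this is $2\log n+o_p(\log n)$. It also shows that $a_i\to0$ is
not enough for \eqref{eq:dm} itself. With $p=1$ we can choose the $x_i$
recursively so that $a_i=(\log i)^{-1/4}$ for $i>m$, and then $\sum a_i/i$
has order $(\log n)^{3/4}$.

Let $\sigma=1$. In handling \eqref{eq:sum} we used \eqref{eq:design} only
for the last term. Put
\[
N_i:=G_i-2\phi_i=R_i-2\nu_i+\nu_i(\nu_i-2)/R_i .
\]
Since $\phi_i-\phi_{i-1}=(1-V_i)/R_{i-1}$, Lemma~\ref{lem:tel} and the
estimates above give
\[
D_i=N_{i-1}-N_i+\{\xi_i+2(Z_i^2-1)\}/i+O(i^{-5/4})
\]
almost surely. By Kolmogorov's theorem again, \eqref{eq:any} will follow if
$\sum a_i(N_i-N_{i-1})$ has mean $0$ and variance $O(\log n)$.

The chi-square moments of orders $\pm1,\pm2$ give $\E(N_j)=0$ and
$\var(N_j)=8\nu_j/(\nu_j-4)$. For $m\le i\le j$ the ratio $R_i/R_j$ is
independent of $R_j$, so $\E(R_i^t\mid R_j)=R_j^t\,\E(R_i^t)/\E(R_j^t)$ for
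$t=\pm1$. Therefore $\E(N_i\mid R_j)=(\nu_i/\nu_j)N_j$, and
$\cov(N_i,N_j)=8\nu_i/(\nu_j-4)$. For $m<i<j$ it follows that
\begin{align*}
\cov(N_i-N_{i-1},\,N_j-N_{j-1})&=\frac8{\nu_j-4}-\frac8{\nu_j-5}<0,\\
\var(N_i-N_{i-1})&=\frac{32}{\nu_i-5}-\frac{16}{\nu_i-4}.
\end{align*}
As $0\le a_i<1$, the required variance is at most
$32\sum(\nu_i-5)^{-1}=O(\log n)$.

\section{Discussion}

Lemma~\ref{lem:tel} has a simple explanation. A centred normal forecast with
precision $\phi$ receives Hyv\"arinen score $\phi^2z^2-2\phi$ at $z$. Its
total over the residuals up to time $i$ is $\phi^2R_i-2\phi\nu_i$, a
quadratic with minimum $-\nu_i^2/R_i$ at $\phi_i$. Apart from the term
$4V_i/R_i$, the Student score $T_i$ is the normal score at this minimiser.
It is then natural to compare it with the change in the minimum, and the two
differ by a square.

Comparing a cumulative loss with the increments of its running minimum is a
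standard device in online learning; see \citet{aw} and
\citet[Chapter~3]{cl}. \citet[Proposition~16]{fh} give an exact identity of
this kind for proper scoring rules and running averages. Our contribution is
to apply the device to the score \eqref{eq:s}. It shows that the
fluctuations of order $(\log n)^{1/2}$, which DM bound separately, cancel.
That is why Theorem~\ref{thm:main} needs no calculation of covariances
between different times, and why its error term is smaller.

We have dealt only with normal linear models. DM's Section~4 outlines a
consistency argument for general proper scoring rules, under conditions that
are left open; we have neither used it nor added to it. Nor have we settled
the conjecture of \citet{shao} for general nested models, where the
predictive score is not available in closed form.

\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{aw}
Azoury, K.~S. and Warmuth, M.~K. (2001).
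``Relative Loss Bounds for On-Line Density Estimation with the Exponential
Family of Distributions.'' \emph{Machine Learning}, 43: 211--246.

\bibitem[Brown et~al.(1975)]{bde}
Brown, R.~L., Durbin, J., and Evans, J.~M. (1975).
``Techniques for Testing the Constancy of Regression Relationships over
Time.'' \emph{Journal of the Royal Statistical Society, Series B}, 37:
149--192.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl}
Cesa-Bianchi, N. and Lugosi, G. (2006).
\emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Dawid(1984)]{dawid}
Dawid, A.~P. (1984).
``Statistical Theory: The Prequential Approach.''
\emph{Journal of the Royal Statistical Society, Series A}, 147: 278--292.

\bibitem[Dawid and Musio(2015)]{dm}
Dawid, A.~P. and Musio, M. (2015).
``Bayesian Model Selection Based on Proper Scoring Rules.''
\emph{Bayesian Analysis}, 10: 479--499. arXiv:1409.5291.

\bibitem[Foster and Hart(2026)]{fh}
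Foster, D.~P. and Hart, S. (2026).
``Proper Calibeating.'' arXiv:2605.26703.

\bibitem[Hyv\"arinen(2005)]{hyv}
Hyv\"arinen, A. (2005).
``Estimation of Non-Normalized Statistical Models by Score Matching.''
\emph{Journal of Machine Learning Research}, 6: 695--709.

\bibitem[Jewson and Rossell(2022)]{jewson}
Jewson, J. and Rossell, D. (2022).
``General Bayesian Loss Function Selection and the Use of Improper Models.''
\emph{Journal of the Royal Statistical Society, Series B}, 84: 1640--1665.
arXiv:2106.01214.

\bibitem[Lai and Wei(1982)]{laiwei}
Lai, T.~L. and Wei, C.~Z. (1982).
``Least Squares Estimates in Stochastic Regression Models with Applications
to Identification and Control of Dynamic Systems.''
\emph{The Annals of Statistics}, 10: 154--166.

\bibitem[Shao et~al.(2019)]{shao}
Shao, S., Jacob, P.~E., Ding, J., and Tarokh, V. (2019).
``Bayesian Model Comparison with the Hyv\"arinen Score: Computation and
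Consistency.'' \emph{Journal of the American Statistical Association}, 114:
1826--1837. arXiv:1711.00136.

\bibitem[Wei(1992)]{wei}
Wei, C.~Z. (1992).
``On Predictive Least Squares Principles.''
\emph{The Annals of Statistics}, 20: 1--42.

\end{thebibliography}
\end{document}
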